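# Fair Ranking with Imputed Groups: How Many Labels Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

When protected attributes are uncertain, a common practice is to impute a label for each item and call an existing fair-ranking algorithm. Mehrotra and Vishnoi show that two standard imputation rules fail, and they design a ranking framework that avoids imputation. We ask whether any imputation works, and how many labels it needs. Consider $p$ groups, $n$ positions and DCG utility. We show that $O(p\log p)$ labels achieve their fairness guarantee with half of the optimal utility. One half is the exact threshold: any larger constant fraction needs $\Omega(p\log\log n)$ labels, and $O(p\log p\log\log n)$ labels give any constant fraction below one. For $p\ge3$, using only $p$ labels can force a violation linear in $n$. Our main tool is a new form of the Steinitz lemma: every zero-sum sequence in a $d$-dimensional unit ball can be split into $O(d\log d)$ subsequences and merged again, each keeping its order, so that all partial sums are bounded by a polynomial in $d$.

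## 1 Introduction

Many fair-ranking algorithms work in the same way. They sort each group by score and merge the sorted lists so that every prefix meets given quotas [5, 8, 21]. They therefore need a group label for every item. When group membership is known only probabilistically, the labels are usually imputed, and errors in them can undo the intended fairness [9].

Mehrotra and Vishnoi [15] study this setting under independent noise. They prove that imputing the most likely group fails, and that sampling a group fails too. They then optimize directly over the probabilities. For equal representation, the resulting ranking exceeds the quotas by $O(\sqrt k\log n)$ at position $k$, which they show is nearly optimal.

Their counterexamples concern two particular rules, each using one label per true group. A platform could use other labels, such as "probably in group 1 or 2," and set quotas on those. This raises the following question.

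> *How many imputed labels does a list-merging algorithm need in order to match a ranking computed directly from the probabilities?*

One label per item always suffices. With few labels, the ranking is a reserve system with few categories, and nobody is overtaken by a lower-scoring member of their own category.

**Our Contributions.** We determine the number of labels up to a factor $O(\log p)$, for DCG utility and quotas that are linear in the position.

With $O(p\log p)$ labels, one can keep a fraction $\alpha$ of the optimal utility at an additional violation of about $k^\alpha$ (Theorem 4.1). This trade-off is exact for every $\alpha\in(0,1)$: a larger fraction needs $\Omega(p\log\log n)$ labels (Theorem 4.2). With $O(\varepsilon^{-1}p\log p\log\log n)$ labels, one can keep a fraction $1-\varepsilon$ at an additional violation independent of $k$ and $n$ (Theorem 4.1). The guarantee of [15] corresponds to $\alpha=1/2$ (Corollary 4.3).

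The upper bounds rest on a Steinitz lemma that only merges subsequences (Theorem 4.4). Its proof uses monotone expanders. We also extend the negative results of [15] from two rules to all rules: for $p\ge3$, there are instances on which no choice of $p$ labels and quotas works (Theorem 4.5). Finally, when the whole pool is ranked, a bounded number of labels can be fixed before the scores are seen (Section 6).

## 2 Related Work

**Fair Ranking.** The property that items of one group appear in score order is called in-group monotonicity in [21]. On disjoint groups, the algorithms of [5, 8, 21] have it, as does any exact DCG maximizer under prefix quotas. The algorithms of [5] accept arbitrary prefix quotas, which our upper bounds use. Permutations obtained by merging few lists are classical in the study of sorting with parallel queues [20].

**Noisy and Imputed Attributes.** The closest work is [15], which follows work on subset selection [14]. Dong, Schein, Wang and Garg [6] assign labels jointly so as to match aggregate group frequencies. They keep the original label set and do not consider rankings.

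**The Steinitz Lemma.** A zero-sum sequence in a $d$-dimensional unit ball can be reordered so that all partial sums have norm at most $d$ [10]. A recent preprint obtains $O(\sqrt d)$ for the Euclidean norm [17]. These results allow arbitrary permutations. The colorful and matrix versions [16, 1] fix an interleaving and permute within each list, whereas we keep the order within each list and choose the interleaving. The online version [18] restricts the information available to the algorithm. For $d=1$, merging the positive and negative terms is Riemann's rearrangement argument. For $d\ge2$, we know of no earlier bound on the number of lists that is independent of the length of the sequence.

**Techniques.** We use Lewis's change of density [12], sampling in $L_1$ in the manner of Talagrand [19], and the passage from cuts to $L_1$ inequalities as in [13]. We also use the monotone expanders of Bourgain and Yehudayoff [4] and a rounding theorem of Bárány and Grinberg [3].

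## 3 Model of Fair Ranking with Imputed Groups

**Ranking Problem.** There are $m$ items with scores $w_1>\dots>w_m>0$. A ranking is an injective map $\pi:[n]\to[m]$, where $n\ge3$. Its utility is
$$\mathrm{DCG}(\pi)=\sum_{k=1}^n\frac{w_{\pi(k)}}{\log_2(k+1)}.$$

**Noise Model.** As in [15], item $i$ belongs to group $\ell\in[p]$ with known probability $P_{i\ell}$, independently of the other items. Write $P_i\in[0,1]^p$ for its row. Groups may overlap. We call them *disjoint* if every item belongs to exactly one.

**Fairness Constraints.** Given shares $u\in[0,1]^p$, the quota of group $\ell$ in the top $k$ positions is $u_\ell k$. This covers proportional representation and equal representation, where $u_\ell=1/p$.

**Definition 3.1 (Excess).** The excess of $\pi$ at position $k$ is
$$\mathrm{ex}_k(\pi)=\max_{\ell\in[p]}\Big(\sum_{j\le k}P_{\pi(j)\ell}-u_\ell k\Big).$$

The excess determines the violation in the true groups up to sampling error.

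**Fact 3.2.** Let $b:[n]\to\mathbb R$.

1. If $\mathrm{ex}_k(\pi)\le b(k)$ for all $k$, then with probability at least $1-\delta$, for all $k$, no group exceeds its quota by more than $b(k)+\sqrt{(k/2)\ln(np/\delta)}$.
2. If with probability at least $1/2$ no group exceeds its quota at position $k$ by more than $b(k)$, then $\mathrm{ex}_k(\pi)\le b(k)+\sqrt k$.

The first part is Hoeffding's inequality with a union bound. The second is Chebyshev's inequality, since each count has variance at most $k/4$.

**Imputation.** An imputation partitions $[m]$ into label classes. The ranking algorithm receives the labels, quotas on the labels, and the unchanged scores.

**Definition 3.3 (Width).** A ranking *respects* a partition of $[m]$ if each item, when placed, is the highest-scoring unplaced item of its class. The *width* of a ranking is the least number of classes in a partition that it respects.

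An in-group monotone algorithm that is given $L$ labels outputs a ranking of width at most $L$. Conversely, suppose $\pi$ respects a partition. Set the quota of each class at each position $k$ equal to its count in the top $k$ positions of $\pi$. These quotas sum to $k$, so $\pi$ is the only in-group monotone ranking that meets them. Thus width is exactly the number of labels needed to produce a ranking.

If $\pi$ contains a subsequence of $L$ items with increasing scores, then its width is at least $L$, since these items need different labels.

**Problem 3.4.** Find the least $L$ such that every instance has a ranking of width $L$ with nearly the excess and utility of the best fair ranking.

### 3.1 Challenges in Solving Problem 3.4

One could give the same label to items with similar rows and merge the classes at fixed rates. However, the scores may be correlated with the small differences inside a class, and this bias accumulates linearly. One could instead balance the groups one at a time. This works, but each step doubles the number of labels (Proposition 5.3).

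To avoid exponential growth, we read the sorted list at $O(p\log p)$ random offsets at once. Most of the resulting batches are nearly balanced, but their errors still accumulate. We cancel the errors exactly by moving fractions of items between batches along the edges of an expander. These moves must not scramble the order of the items, so the expander must be monotone.

## 4 Theoretical Results

For a sufficiently large absolute constant $C$, define
$$L_d=\min\{2^d,\lceil Cd\ln(2d)\rceil\},\qquad E_d=3dL_d^2.$$
Our first result converts any fair ranking into one of small width.

**Theorem 4.1.** *Let $b:[0,n]\to[0,\infty)$ be concave, and let $\pi^\star$ be a ranking with $\mathrm{ex}_k(\pi^\star)\le b(k)$ for all $k$.*

1. *For every $\alpha\in(0,1)$, some ranking $\pi$ of width at most $L_p+1$ satisfies*
$$\mathrm{DCG}(\pi)\ge\alpha\,\mathrm{DCG}(\pi^\star)\quad\text{and}\quad\mathrm{ex}_k(\pi)\le b(k)+k^\alpha+E_p+1\ \text{ for all }k.$$
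2. *For every $\varepsilon\in(0,1)$, some ranking $\pi$ of width $O(\varepsilon^{-1}L_p\log\log n)$ satisfies*
$$\mathrm{DCG}(\pi)\ge(1-\varepsilon)\,\mathrm{DCG}(\pi^\star)\quad\text{and}\quad\mathrm{ex}_k(\pi)\le b(k)+E_p\ \text{ for all }k.$$

The theorem makes no assumption on $P$ or on the scores. Section 5.1 gives the proof.

**Lower Bound on the Number of Labels.** The next result shows that both the fraction $\alpha$ and the factor $\log\log n$ are optimal.

**Theorem 4.2.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there is $c_0>0$ such that the following holds for every $p\ge2$ and all sufficiently large $n$. There is an instance with $m=n$, $p$ disjoint groups and equal representation, together with a ranking $\pi^\star$ of excess at most $1$ at every position, such that every ranking $\pi$ with*
$$\mathrm{DCG}(\pi)\ge(\alpha+\varepsilon)\,\mathrm{DCG}(\pi^\star)\quad\text{and}\quad\mathrm{ex}_k(\pi)\le e^{(\ln n)^{1/3}}k^\alpha\ \text{ for all }k$$
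*has width at least $c_0\,p\ln\ln n$.*

Section 5.2 gives the proof. The factor $e^{(\ln n)^{1/3}}$ outgrows every power of $\log n$, so the theorem applies to the guarantee of [15]. For equal representation, their $(c\gamma,\delta)$-constraint requires that, with probability at least $1-\delta$, for all $k$, no group exceeds $k/p$ by more than $12c\log(2np/\delta)\sqrt{k/p}$.

**Corollary 4.3.** *Fix $p\ge2$, $c>1$ and $\delta,\varepsilon\in(0,1/2]$. Consider equal representation, and let $n\to\infty$. On instances where the $(c\gamma,\delta)$-constraint can be met, let $\mathrm{OPT}$ be the largest utility of a ranking that meets it.*

1. *The $((c+o(1))\gamma,\delta)$-constraint can be met with utility at least $\mathrm{OPT}/2$ and width $O(p\log p)$. It can also be met with utility at least $(1-\varepsilon)\mathrm{OPT}$ and width $O(\varepsilon^{-1}p\log p\log\log n)$.*
2. *On some instances, meeting any $(O(\gamma),\delta)$-constraint with utility at least $(1/2+\varepsilon)\mathrm{OPT}$ requires width $\Omega_\varepsilon(p\log\log n)$.*

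*Proof.* Take $\alpha=1/2$. All terms added to $b(k)$ in Fact 3.2 and Theorem 4.1 are $o(\sqrt k\log n)$, uniformly in $k$. This gives the first part. By Fact 3.2, the ranking $\pi^\star$ of Theorem 4.2 meets the $(c\gamma,\delta)$-constraint, and every ranking that meets an $(O(\gamma),\delta)$-constraint has excess $O(\sqrt k\log n)$. This gives the second part. ∎

**A Steinitz Lemma with Few Lists.** Theorem 4.1 rests on the following result, proved in Section 5.3.

**Theorem 4.4.** *Let $a_1,\dots,a_m$ lie in the unit ball of a $d$-dimensional normed space and sum to zero. There is a permutation $\pi$ of $[m]$ that is a union of at most $L_d$ increasing subsequences and satisfies*
$$\Big\|\sum_{j\le k}a_{\pi(j)}\Big\|\le E_d\quad\text{for all }k.$$

For disjoint groups, the centered rows of $P$ lie in a space of dimension $p-1$. Hence, if $m=n$ and $\sum_iP_i=nu$, then $L_{p-1}$ labels give excess at most $E_{p-1}$. One label per group is not enough, even if utility is ignored.

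**Theorem 4.5.** *For every $p\ge3$, there is $c_p>0$ such that the following holds for infinitely many $n$. There is an instance with $m=n$, $p$ disjoint groups, equal representation and $\sum_iP_i=nu$, in which every ranking of width at most $p$ has excess at least $c_pn$ at some position.*

Thus the number of lists in Theorem 4.4 is optimal up to a factor $O(\log d)$. For three groups, exactly four labels are needed in the worst case to rank a balanced pool with bounded excess. Section 5.4 gives the proof.

## 5 Proofs of Main Theoretical Results

### 5.1 Proof of Theorem 4.1

We assume Theorem 4.4. For a set $B$ of items with mean row $\bar P_B$, apply it in the maximum norm to the vectors $P_i-\bar P_B$, listed in score order. This gives an order of $B$ that respects a partition of $B$ into at most $L_p$ classes. In this order, the first $k$ rows sum to within $E_p$ of $k\bar P_B$. Call it a *balanced order* of $B$. In both parts, the items that $\pi^\star$ does not rank form one additional class.

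**Part 1.** Let $B$ be the set of items ranked by $\pi^\star$, and let $\pi_0$ be a balanced order of $B$. Reserve the positions $\lfloor j^{1/\alpha}\rfloor$ for $j\ge1$. They are distinct, because
$$j^{1/\alpha}+1\le(j+1)^{1/\alpha}.\tag{1}$$
At a reserved position, place the best unplaced item of $B$. At any other position, place the first unplaced item of $\pi_0$. In either case the item is the best unplaced one of its class. So the resulting ranking $\pi$ has width at most $L_p+1$.

The $j$-th best item of $B$ has position at most $j^{1/\alpha}$. By (1), its discount is at least $\alpha/\log_2(j+1)$. Hence $\mathrm{DCG}(\pi)$ is at least $\alpha$ times the DCG of $B$ in score order, which is at least $\alpha\,\mathrm{DCG}(\pi^\star)$.

The number $h$ of reserved positions in $[k]$ satisfies $h<(k+1)^\alpha\le k^\alpha+1$. The top $k$ positions contain the first $k-h$ items of $\pi_0$ and $h$ other items. The expected count of group $\ell$ is therefore at most
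$$\frac kn\big(u_\ell n+b(n)\big)+E_p+h\le u_\ell k+b(k)+E_p+k^\alpha+1.$$
The last step uses concavity and $b(0)\ge0$.

**Part 2.** Divide the positions into the blocks
$$\{k:(1+\varepsilon)^r\le\log_2(k+1)<(1+\varepsilon)^{r+1}\},\qquad r=0,1,\dots$$
There are $O(\varepsilon^{-1}\log\log n)$ nonempty blocks. In each block, put the items of $\pi^\star$ in a balanced order, using new classes. The discount of every item changes by a factor of at most $1+\varepsilon$. This proves the bounds on width and utility.

Let $k=(1-\theta)k_0+\theta k_1$ lie in the block $(k_0,k_1]$. The sets of items in the top $k_0$ and top $k_1$ positions are unchanged. Hence
$$\mathrm{ex}_k(\pi)\le(1-\theta)b(k_0)+\theta b(k_1)+E_p\le b(k)+E_p.\qquad∎$$

### 5.2 Proof of Theorem 4.2

The instance has $\Theta(\log\log n)$ levels of equal value. We show that collecting noticeably more than a fraction $\alpha$ of the value of a level costs $p-1$ new labels.

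**Construction.** Choose an integer $K\ge\max\{3,1/\alpha\}$, depending only on $\alpha$ and $\varepsilon$, such that
$$\frac{\alpha+\varepsilon}{1+1/K}-\frac{\alpha}{1-2/K}>\frac\varepsilon2.\tag{2}$$
Put $Q=e^{(\ln n)^{1/3}}$, and define
$$B_1=\lceil e^{\sqrt{\ln n}}\rceil,\qquad N_r=B_r^K,\qquad B_{r+1}=N_r^K.$$
Let $R$ be the largest index with $B_{R+1}\le n$. Then $R=(1+o(1))\ln\ln n/(4\ln K)$. All asymptotic notation in this proof is for $n\to\infty$, uniformly in $r$.

Let $e_1,\dots,e_p$ be the standard basis. Level $r\in[R]$ consists of:

- $N_r$ *prizes*, each with row $e_1$ and score $(\log_2N_r)/N_r$;
- for each $\ell\in\{2,\dots,p\}$, exactly $N_rB_r$ *fillers of type $(r,\ell)$*, each with row $u+(e_\ell-u)/B_r$.

Levels $1,\dots,r$ contain at most $2pN_rB_r\le n$ items in total. Add items with row $u$ until there are $n$ items.

Give all non-prizes distinct scores in $(0,n^{-2})$, so that fillers of lexicographically larger type have larger scores. Increase the prize scores by less than $n^{-2}$ to make them distinct. These small terms contribute at most $1/n$ to any DCG.

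**The Benchmark.** The ranking $\pi^\star$ lists the levels in order and then the added items. Level $r$ is listed in $N_r$ rounds. Each round has one prize and $B_r$ fillers of each type $(r,\ell)$. The vectors $P_i-u$ of a round sum to $\sum_\ell(e_\ell-u)=0$, and the excess inside a round is at most $1$. The prizes of level $r$ have positions at most $2pN_r^{1+1/K}$, so
$$\mathrm{DCG}(\pi^\star)\ge\frac{R}{1+1/K}-o(R).\tag{3}$$

**Width.** Let $\pi$ be as in the theorem. Let $M_1(k)$ count the prizes in its top $k$ positions. For $\ell\ge2$, let $M_\ell(k)$ be the sum of $1/B_r$ over all fillers of the types $(r,\ell)$, $r\in[R]$, in these positions. Then
$$\mathrm{ex}_k(\pi)=\max_\ell M_\ell(k)-\frac1p\sum_\ell M_\ell(k),$$
and consequently
$$|M_\ell(k)-M_1(k)|\le pQk^\alpha.\tag{4}$$

Define $H_r=N_r/B_r$ and $k_r=\lfloor N_r^{(1-2/K)/\alpha}\rfloor$. Note that $k_r^\alpha\le H_r/B_r$ and $k_r\le B_{r+1}\le n$. Call level $r$ *served* if $M_1(k_r)\ge pH_r$, and let $s$ be the number of served levels.

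Fix a served level $r$. For $\ell\in[p]$, let $t_\ell\le k_r$ be the position of the $(\ell H_r)$-th prize in $\pi$. For $\ell\ge2$, inequality (4) gives
$$M_\ell(t_\ell)-M_\ell(t_{\ell-1})\ge H_r(1-2pQ/B_r)\ge H_r/2>B_r+1.$$
Fillers of lower levels contribute at most $\sum_{r'<r}N_{r'}\le B_r$ to this increase. Fillers of higher levels contribute at most $k_r/B_{r+1}\le1$. So a filler of type $(r,\ell)$ lies between $t_{\ell-1}$ and $t_\ell$.

Choose one such filler for each served $r$ and each $\ell\ge2$. Since $pH_r\le H_{r+1}$, the chosen fillers appear in lexicographic order of type. Their scores increase, so the width of $\pi$ is at least $(p-1)s$.

**Utility.** The prizes of any level $r$ contribute at most
$$\frac{\log_2N_r}{N_r}\sum_{j\le N_r}\frac1{\log_2(j+1)}=1+o(1).$$
If the level is not served, fewer than $pH_r$ of them lie in the top $k_r$ positions. They then contribute at most
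$$\frac{pH_r\log_2N_r}{N_r}+\frac{\log_2N_r}{\log_2(k_r+1)}\le o(1)+\frac{\alpha}{1-2/K}.$$
Hence $\mathrm{DCG}(\pi)\le s+\alpha R/(1-2/K)+o(R)$. Together with (2), (3) and the assumption on $\mathrm{DCG}(\pi)$, this gives $s\ge\varepsilon R/2$ for large $n$. The width of $\pi$ is therefore at least $(p-1)\varepsilon R/2$. ∎

### 5.3 Proof of Theorem 4.4

We first solve a fractional version of the problem with no error, and then round.

**Definition 5.1 (Schedule).** A *chain* is the graph of a nondecreasing partial function from $[S]$ to $[m]$. An *$L$-schedule* for $a_1,\dots,a_m$ is a nonnegative $S\times m$ matrix $Y$, for some $S$, such that:

- every column sums to $1$;
- $\sum_iY_{ti}a_i=0$ for every row $t$;
- the support of $Y$ is covered by $L$ chains.

We call the rows *slots*, and we call $Y_{ti}$ the *mass* of item $i$ in slot $t$.

**Proposition 5.2.** *If vectors in a $d$-dimensional unit ball have an $L$-schedule, then some permutation that is a union of at most $L$ increasing subsequences has all partial sums of norm at most $2dL^2+2L$.*

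**Proposition 5.3.** *Every zero-sum sequence in $\mathbb R^d$ has a $2^d$-schedule.*

**Proposition 5.4.** *Every zero-sum sequence in $\mathbb R^d$ has an $O(d\log(2d))$-schedule.*

Theorem 4.4 follows from these three propositions, since $2dL_d^2+2L_d\le E_d$. Their proofs use two published results.

**Theorem 5.5 (Bárány and Grinberg [3]; see [2, Theorem 1]).** *Let $V_1,\dots,V_m$ be subsets of the unit ball of a $d'$-dimensional normed space, each containing $0$ in its convex hull. There are $v_i\in V_i$ with $\|\sum_{i\le h}v_i\|\le2d'$ for all $h$.*

**Theorem 5.6 (Bourgain and Yehudayoff [4]; see [7, Theorem 1]).** *There are constants $D\in\mathbb N$ and $\kappa\in(0,1]$ such that the following holds for infinitely many $S$. There are strictly increasing partial functions $\psi_1,\dots,\psi_D$ from $[S]$ to $[S]$ with*
$$\Big|\bigcup_h\psi_h(X)\Big|\ge(1+\kappa)|X|\quad\text{for all }X\subseteq[S]\text{ with }|X|\le S/2.$$

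#### 5.3.1 Proof of Proposition 5.2

Assign each nonzero entry of $Y$ to one chain that covers it, and discard the other entries of each chain. Let $\lambda_{ij}$ be the total mass of item $i$ on chain $j$. Equip $(\mathbb R^d)^L$ with the maximum of the norms of the $L$ components, and put
$$V_i=\Big\{\big((\mathbf 1[j=c]-\lambda_{ij})a_i\big)_{j\in[L]}:\ c\in[L],\ \lambda_{ic}>0\Big\}.$$
These vectors lie in the unit ball, and their average with weights $\lambda_{ic}$ is zero. Theorem 5.5 gives labels $c(i)$ with $\lambda_{i,c(i)}>0$ and
$$\Big\|\sum_{i\le h}\big(\mathbf 1[c(i)=j]-\lambda_{ij}\big)a_i\Big\|\le2dL\quad\text{for all }h,j.\tag{5}$$

Let $\tau(i)$ be the last slot in which chain $c(i)$ contains item $i$. List the items by $\tau$, breaking ties arbitrarily. The function $\tau$ is strictly increasing on each label class. So the permutation is a union of at most $L$ increasing subsequences, and at most $L$ items share a value of $\tau$.

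Fix a slot $t$ and a chain $j$. Let $h$ be the largest item whose last slot on chain $j$ is at most $t$, with $h=0$ if there is none. The items with label $j$ and $\tau(i)\le t$ are exactly those with label $j$ and $i\le h$. In slots $1,\dots,t$, chain $j$ carries the masses $\lambda_{ij}$ for $i\le h$, and part of at most one more item. By (5), the vector sum of these items and the vector sum carried by the chain differ by at most $2dL+1$.

The sums carried by the $L$ chains in slots $1,\dots,t$ add up to zero. Hence $\|\sum_{\tau(i)\le t}a_i\|\le L(2dL+1)$. A prefix that ends inside a tie adds at most $L$ to this bound. ∎

#### 5.3.2 Proof of Proposition 5.3

Let $d=1$. Repeatedly take the first nonnegative term that has mass left. If it is zero, give it a slot of its own. Otherwise, pair it with the first negative term that has mass left, in amounts that cancel and exhaust one of the two. Since the remaining sum is always zero, this exhausts all terms and gives a $2$-schedule.

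For general $d$, start from the identity matrix. Suppose that $Y$ is nonnegative with unit column sums, that $2^r$ chains cover its support, and that the slot sums $g_t=\sum_iY_{ti}a_i$ vanish in the first $r$ coordinates. The vectors $g_t$ sum to zero, so their $(r+1)$-st coordinates have a $2$-schedule $Y'$. A composition of nondecreasing partial functions is nondecreasing. Hence $Y'Y$ has the same properties with $r+1$ in place of $r$. ∎

#### 5.3.3 Proof of Proposition 5.4

Zero vectors can be given their own slots on one additional chain. So assume that the $a_i$ are nonzero and, by passing to their span, that they span $\mathbb R^d$. Write $|\cdot|$ for the Euclidean norm. With $D$ and $\kappa$ from Theorem 5.6, set
$$\eta=\frac{\kappa}{32D},\qquad\rho=\frac\eta{32},\qquad N=\big\lceil6d\rho^{-2}\ln(8d^2/\rho)\big\rceil.$$
We construct a $2N(D+2)$-schedule.

**Step 1: Change of Density.** This step is Lewis's argument [12]. For a positive probability vector $\mu$, let $A(\mu)=\sum_ia_ia_i^\top/\mu_i$. Its determinant tends to infinity when any $\mu_i$ tends to zero, so it has a minimizer. At the minimizer, the partial derivatives of $\log\det A$ are equal. That is, $a_i^\top A^{-1}a_i/\mu_i^2$ does not depend on $i$. The $\mu$-average of these numbers is $\operatorname{tr}(A^{-1}A)=d$, so
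$$|A^{-1/2}a_i/\mu_i|^2=d\quad\text{for all }i.\tag{6}$$

Move $\mu$ to a nearby rational point at which the left side of (6) is at most $2d$. Choose a large $S$ from Theorem 5.6, and a common denominator $T$ of the $\mu_i$ with $4S/3\le T\le8S/5$. Replace each $a_i$ by $\mu_iT$ consecutive copies of $A^{-1/2}a_i/\mu_i$, and call the resulting sequence $x_1,\dots,x_T$. A schedule for this sequence gives one for the $a_i$ with the same number of chains, by averaging the columns of the copies of each $a_i$.

A uniformly random term $x$ of the new sequence satisfies
$$\mathbb Ex=0,\qquad\mathbb Exx^\top=I,\qquad|x|^2\le2d.$$
Define the norm $\|\phi\|_\circ=\mathbb E|\langle x,\phi\rangle|$, and let $\|\cdot\|_*$ be its dual. Since $|\phi|^2=\mathbb E\langle x,\phi\rangle^2\le\sqrt{2d}\,|\phi|\,\|\phi\|_\circ$, we have
$$|\langle x_s,\phi\rangle|\le2d\,\|\phi\|_\circ\quad\text{for all }s.\tag{7}$$

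**Step 2: Random Batches.** Define the *defect* of a batch $z=(z_1,\dots,z_N)$ with mean $\bar z$ by
$$\Delta(z)=\|\bar z\|_*+\sup_{\|\phi\|_\circ\le1}\Big(\|\phi\|_\circ-\frac1N\sum_j|\langle z_j,\phi\rangle|\Big).$$
Both terms are nonnegative. We claim that if the $z_j$ are independent copies of $x$, then
$$\mathbb E\Delta(z)\le\eta/4.\tag{8}$$

Let $\sigma_j$ be independent uniform signs, and put $y=\frac1N\sum_j\sigma_jz_j$. For fixed $s$, the variables $\sigma_j\langle x_s,z_j\rangle$ have mean zero, absolute value at most $2d$, and variance $|x_s|^2\le2d$. Bernstein's inequality gives
$$\Pr\big[|\langle x_s,y\rangle|>\rho\big]\le2e^{-N\rho^2/(6d)}\le\frac{\rho}{4d^2}.$$
For fixed $y$ and $\|\phi\|_\circ\le1$, inequality (7) and the bound $|\langle x,y\rangle|\le2d$ give
$$\langle y,\phi\rangle=\mathbb E_x\big[\langle x,y\rangle\langle x,\phi\rangle\big]\le\rho+4d^2\Pr_x\big[|\langle x,y\rangle|>\rho\big].$$
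Hence $\mathbb E\|y\|_*\le2\rho$.

We now use the symmetrization and contraction inequalities [11, Chapters 4 and 6]. For a bounded family of functions $f$ and a bounded set of vectors $v\in\mathbb R^N$, they state that
$$\mathbb E\sup_f\Big(\mathbb Ef(x)-\frac1N\sum_jf(z_j)\Big)\le\frac2N\,\mathbb E\sup_f\sum_j\sigma_jf(z_j),\qquad\mathbb E\sup_v\sum_j\sigma_j|v_j|\le\mathbb E\sup_v\sum_j\sigma_jv_j.$$
Take $f=\langle\cdot,\phi\rangle$ and $f=|\langle\cdot,\phi\rangle|$, with $\|\phi\|_\circ\le1$. Each term of $\Delta$ then has expectation at most $2\,\mathbb E\|y\|_*\le4\rho$. This proves (8).

Choose independent uniform shifts $r_1,\dots,r_N$ modulo $T$. For $s\in[T]$, let batch $s$ be $(x_{s+r_1},\dots,x_{s+r_N})$, with indices modulo $T$, and let $\Delta_s$ be its defect. Each batch consists of independent copies of $x$. By (8), we can fix the shifts so that
$$\sum_s\Delta_s\le\eta T/4.\tag{9}$$
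Give each entry of each batch mass $1/N$. Then every term $x_s$ has total mass $1$, and the vector sum of a batch is its mean.

**Step 3: Nearly Balanced Slots.** By (9), at least $3T/4\ge S$ batches have defect at most $\eta$. Choose $S$ of them, call them *anchors*, and put them in slots $1,\dots,S$ in order.

Divide every other batch $s$ into $\lfloor\Delta_s/\eta\rfloor+1$ identical shares by dividing all its masses equally. The number of shares is at most $T/4+(T-S)\le S$. Deal the shares to the slots in order, at most one per slot. The resulting slot sums $g_t$ satisfy
$$\|g_t\|_*\le2\eta,\qquad\sum_tg_t=0.\tag{10}$$

An anchor $z$ can supply any short vector, in the following sense. Its defect is at most $1/2$, so $\frac1N\sum_j|\langle z_j,\phi\rangle|\ge\frac12\|\phi\|_\circ$ for all $\phi$. Comparing support functions, the set $\{\frac1N\sum_j\xi_jz_j:|\xi_j|\le1\}$ contains the $\|\cdot\|_*$-ball of radius $1/2$. If $\|f\|_*\le1/(8D)$, then this ball contains $2Df-\bar z$. Therefore
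$$f=\sum_j\frac{1+\xi_j}{2DN}\,z_j\quad\text{for some }\xi\in[-1,1]^N.\tag{11}$$
This combination is nonnegative and uses at most a fraction $1/D$ of each mass in the anchor.

**Step 4: Cancelling the Errors.** Consider the arcs $(t,\psi_h(t))$ on the set of slots. For every $X\subseteq[S]$, at least $\kappa\min\{|X|,S-|X|\}$ arcs join $X$ to its complement. Hence every indicator function $F$ on $[S]$ satisfies
$$\frac1S\sum_{t,t'}|F(t)-F(t')|\le\frac2\kappa\sum_{\text{arcs }(t,t')}|F(t)-F(t')|.$$
Integrating over level sets extends this to all real $F$. Given $\phi_1,\dots,\phi_S\in\mathbb R^d$, apply it to $F(t)=\langle x,\phi_t\rangle$ and average over $x$. Using (10) and $4\eta/\kappa=1/(8D)$, we obtain
$$\sum_t\langle g_t,\phi_t\rangle=\frac1S\sum_{t,t'}\langle g_t,\phi_t-\phi_{t'}\rangle\le\frac1{8D}\sum_{\text{arcs }(t,t')}\|\phi_t-\phi_{t'}\|_\circ.\tag{12}$$

Consider all flows that put a vector $f_e$ with $\|f_e\|_*\le1/(8D)$ on each arc $e$. Their vectors of net outflows form a compact convex subset of $(\mathbb R^d)^S$. Its support function is the right side of (12). By separation, some such flow has net outflow $g_t$ at every slot $t$.

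For each arc $e=(t,t')$, use (11) to move mass with vector sum $f_e$ from the anchor of slot $t$ to slot $t'$. At most $D$ arcs leave $t$, so the anchor has enough mass. Every slot now sums to zero, and the column sums are unchanged.

**Step 5: Counting Chains.** Slot $t$ contains mass from its own anchor, from at most one shared batch, and from the anchors of the slots $\psi_h^{-1}(t)$. These define $D+2$ nondecreasing partial functions from slots to batches. Each map $s\mapsto s+r_j$ modulo $T$ is a union of two increasing partial functions from batches to terms. The compositions give $2N(D+2)$ chains that cover the support. ∎

### 5.4 Proof of Theorem 4.5

**Lemma 5.7.** *For every $d\ge2$, some zero-sum sequence in $\mathbb R^d$ has no $(d+1)$-schedule.*

*Proof.* For $d=2$, take the vertices of a regular pentagon centered at the origin, and number them $1,3,5,4,2$ around the circle. Suppose they have a $3$-schedule. No one or two vertices have zero in their convex hull. So each nonzero slot uses three vertices, one from each chain, and they form one of the triples
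$$125,\quad134,\quad145,\quad234,\quad235.$$
The chains are nondecreasing, so the sorted triples that occur are pairwise comparable coordinatewise. The maximal families of pairwise comparable triples are
$$\{125,145\},\quad\{125,235\},\quad\{134,145\},\quad\{134,234,235\}.$$
Each of the first three misses a vertex. In the fourth, vertex $1$ occurs only in the triple $134$. A zero-sum combination of this triple gives vertex $4$ exactly $2\cos36^\circ>1$ times the mass of vertex $1$. So the column of vertex $4$ sums to more than $1$, a contradiction.

Now suppose that a zero-sum sequence $v_1,\dots,v_q\in\mathbb R^d$ has no $L$-schedule. Consider an $(L+1)$-schedule for
$$(v_1,1),\dots,(v_q,1),(0,-q)\in\mathbb R^{d+1}.$$
Its first nonzero slot contains the last item. The chain covering that entry can contain no other item in that slot or any later one. So the other $L$ chains cover the support of the first $q$ columns, and these columns form an $L$-schedule for $v_1,\dots,v_q$. This contradiction completes the induction. ∎

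Let $v_1,\dots,v_q$ be given by the lemma for $d=p-1$. Identify $\mathbb R^{p-1}$ with the subspace of $\mathbb R^p$ whose coordinates sum to zero. Scale the vectors so that every $u+v_i$ is a probability vector. For $n$ divisible by $q$, take $n/q$ items of each *type* $i$, with row $u+v_i$. Smaller types receive larger scores.

Consider the nonnegative $pq\times q$ matrices with unit column sums whose support is covered by $p$ chains. They form a compact set that contains no schedule. Hence there is $\beta>0$, independent of $n$, such that each of them has a row $t$ with $\|\sum_iY_{ti}v_i\|_\infty\ge\beta$.

Let $\pi$ respect a partition into at most $p$ classes. Start a new segment of $\pi$ at every item that is the first of its type in its class. There are at most $pq$ segments. Each class contributes at most one type to a segment, and this type is nondecreasing along the ranking. Let $Y_{ti}$ be $q/n$ times the number of items of type $i$ in segment $t$, adding zero rows if needed. Then $Y$ belongs to the compact set above.

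So the vectors $P_i-u$ have a sum of norm at least $\beta n/q$ over some segment, and hence of norm at least $\beta n/(2q)$ over some prefix. The coordinates of this sum add up to zero, so one of them is at least $\beta n/(2pq)$. ∎

## 6 Extension of Theorem 4.1 to Score-Blind Imputation

The labels constructed so far depend on the order of the scores, whereas the rules studied in [15] depend only on $P$. When the whole pool is ranked, this restriction affects the dependence on $p$ in our bounds, but not the threshold $\alpha$.

**Theorem 6.1.** *If $m=n$, then there is a partition into at most $(34p)^p$ classes that depends only on $P$ and has the following property. For all scores, Part 1 of Theorem 4.1 holds with $(34p)^p$ in place of both $L_p$ and $E_p$, and with a ranking $\pi$ that respects this partition.*

*Proof.* By Section 5.1, it suffices to find a partition such that, for all scores, some order that respects it is balanced with error at most $(34p)^p$.

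Let $a_i=P_i-\bar P_{[m]}$. Items with $a_i=0$ form one class and are listed first. Suppose the others span a space of dimension $d\in[p]$, and work in that space. Take the minimizer $\mu$ from (6), and put $x_i=A^{-1/2}a_i/\mu_i$. Then $|x_i|=\sqrt d$, $\sum_i\mu_ix_i=0$ and $\sum_i\mu_ix_ix_i^\top=I$.

Partition the $x_i$ into classes of diameter at most $\theta=1/(8\sqrt d)$. By the volume bound for nets, $(1+4\sqrt d/\theta)^d\le(33d)^d$ classes suffice. Let class $j$ have $\mu$-mass $\nu_j$ and $\mu$-mean $c_j$. Then $|c_j|\le\sqrt d$ and $\sum_j\nu_jc_j=0$. The covariance inside each class is at most $\theta^2I$, so
$$\Sigma:=\sum_j\nu_jc_jc_j^\top\succeq(1-\theta^2)I\succeq I/2.$$

Now let the scores be given. Lay class $j$ along $[0,1]$ in score order, giving item $i$ an interval of length $\mu_i/\nu_j$. Let $X_j(r)$ be the vector at the point $r$. Define $F_j(r)=\int_0^r(X_j-c_j)$ for $r\in[0,1]$, and $F_j(r)=0$ otherwise. This function is $\theta$-Lipschitz on $\mathbb R$. The map
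$$y\mapsto-\Sigma^{-1}\sum_j\nu_jF_j\big(s+\langle c_j,y\rangle\big)$$
is $\frac14$-Lipschitz in $y$ and $2\theta$-Lipschitz in $s$. Its unique fixed point $y(s)$ is therefore $\frac{8\theta}3$-Lipschitz in $s$, and $y(0)=y(1)=0$.

Since $\frac{8\theta}3\sqrt d=\frac13$, each function $r_j(s)=s+\langle c_j,y(s)\rangle$ increases strictly from $0$ to $1$ on $[0,1]$. Moreover,
$$\sum_j\nu_j\int_0^{r_j(s)}X_j=\Sigma\,y(s)+\sum_j\nu_jF_j(r_j(s))=0.\tag{13}$$
List the items by the time $s$ at which $r_j(s)$ reaches the end of their interval. This order respects the partition. Since $\mu_ix_i=A^{-1/2}a_i$, equation (13) shows that every partial sum of the $a_i$ is cancelled by a fraction of at most one item from each class. Its maximum norm is thus at most the number of classes. ∎

## 7 Limitations and Conclusion

Under the fairness guarantee of [15], imputation with a bounded number of labels retains exactly half of the optimal DCG in the worst case. Any larger constant fraction below one takes $\Theta(\log\log n)$ labels for fixed $p$. In both regimes, the dependence on $p$ is linear up to a factor $O(\log p)$.

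These results are structural, and we have not studied running time or run experiments. The constant $C$ inherits the constants of Theorem 5.6, so the $2^d$ construction is the practical one for few groups. The upper bounds need position-dependent quotas on the labels. The lower bounds concern disjoint labels and unchanged scores.

We do not know whether $O(d)$ lists suffice in Theorem 4.4, or whether its error can be reduced to $O(d)$ with few lists. We also do not know whether polynomially many score-blind labels suffice in Theorem 6.1.
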